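\documentclass[conference,a4paper]{IEEEtran}
\onecolumn
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\PP}{\mathbb{P}}
\begin{document}

\title{A Short Proof of the Bounds on the Epsilon-Uniform Common Randomness Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe the components of a finite i.i.d.\ source and wish to agree on a nearly uniform random variable, with error probability at most a fixed $\epsilon\in(0,1)$. The first terminal may send to the second over a channel with finite alphabets and arbitrary memory. Ezzine, Wiese, Deppe and Boche gave a lower and an upper bound on the capacity of this problem, which agree for all but countably many $\epsilon$. We give a short, self-contained proof of their theorem. The lower bound comes from a greedy partition of the source sequences and one union bound. The upper bound comes from conditioning on a single event and applying the chain rule. No coding theorem or strong converse is invoked.
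\end{abstract}

\section{Introduction}

Common randomness (CR) is a random variable known to two separated terminals. It is a resource for identification, for coding against a jammer and, when it is kept secret, for cryptography. Ahlswede and Csisz\'ar \cite{AC} determined the rate at which CR can be generated from a finite memoryless source with one-way communication over a noiseless or discrete memoryless channel. They also showed that this rate is attained by uniform common randomness (UCR).

Ezzine, Wiese, Deppe and Boche extended the problem to arbitrary channels, first for vanishing error probability \cite{EWDB22} and then for a fixed error probability $\epsilon$ \cite{EWDB}. The main theorem of \cite{EWDB} bounds the $\epsilon$-UCR capacity in terms of the information-spectrum quantities of Verd\'u and Han \cite{VH}. Its direct part combines the binning scheme of \cite{AC} with the channel coding theorem of \cite{VH} and a left-continuity lemma. Its converse uses a variance estimate for $\log P_K(K)$, where $K$ is the sender's output, two tail bounds, a change of measure and the Csisz\'ar sum identity. The same authors have since published a journal article on this model \cite{EWDB25}. Its text was not available to us, and our comparisons refer to the arXiv text of \cite{EWDB} from May 2023.

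For noiseless links, with uniformity measured in total variation, strong converses for CR generation are known. Liu, Courtade, Cuff and Verd\'u \cite{LCCV} use smoothed Brascamp--Lieb inequalities and the blowing-up lemma. Tyagi and Watanabe \cite{TW}, building on Gu and Effros \cite{GE}, condition on the success of the protocol and then use a variational formula in which Markov constraints become penalties. For related problems, Hamad, Wigger and Sarkiss \cite{HWS} replace that formula by a restriction to typical sequences and Markov chains that hold in the limit.

Our contribution is a shorter proof of the full theorem of \cite{EWDB}, for finite source and channel alphabets and every $0<\epsilon<1$. In the converse we condition on one event: the terminals agree and the channel information density is small. We then stay with the conditioned law to the end. The channel is removed by one relative entropy bound, near-uniformity survives the conditioning by a two-case entropy bound, and the chain rule gives the single-letter expression. This needs no variance or tail estimate, typical set, sum identity or variational formula. It also avoids an intermediate claim of \cite{EWDB} that does not hold as stated (Remark~\ref{rem:claim}). In the direct part, a greedy partition supplies the nearly uniform variable, and each of its values receives its own channel codeword. Apart from basic properties of entropy and relative entropy, we use only Markov's inequality, the weak law of large numbers and Carath\'eodory's theorem.

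The individual devices have precedents, and the simplification lies in how they are combined. The conditioning is that of \cite{GE,TW}, and it is also used in \cite{EWDB}. The identity \eqref{eq:split} appears in \cite{HWS}; compare \cite[Prop.~1]{TW}. Obtaining a Markov chain from the single-letterization for the Gray--Wyner network follows Watanabe \cite{Wat}, who credits Nair for the underlying connection. The greedy construction is in the style of Feinstein's maximal codes \cite{Fei,CK}, and sets like $\mc G(\bs u)$ below are standard in coding with side information \cite{IM}. Decoding without bins is due to Tuncel \cite{Tun}, and the threshold test to Shannon \cite{Sha}.

\textit{Outline:} Section~\ref{sec:model} states the model and the theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bound, and Section~\ref{sec:concl} concludes. The appendix contains a standard compactness lemma.

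\textit{Notation:} Logarithms are binary, all random variables take finitely many values, and $D(\cdot\|\cdot)$ is the relative entropy. We write $U-X-Y$ for a Markov chain. The information density of a pair $(A,B)$ is $i(a;b)=\log\frac{P_{AB}(a,b)}{P_A(a)P_B(b)}$, where values $a$ and $b$ of probability zero are discarded. Since $P_B(b)\le 2^{-s}P_{B|A}(b|a)$ whenever $i(a;b)\ge s$,
\begin{equation}
P_B\{b: i(a;b)\ge s\}\le 2^{-s}\qquad\text{for all } a \text{ and } s. \label{eq:tail}
\end{equation}

\section{System Model, Definitions and Main Result}
\label{sec:model}

\subsection{System Model}

The pairs $(X_j,Y_j)$, $j=1,\dots,n$, are i.i.d.\ with a known law $P_{XY}$ on a finite set $\mc X\times\mc Y$. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. A channel $\mathbf W=\{W_n\}_{n\ge1}$ leads from $A$ to $B$. Here $W_n$ is any stochastic matrix from $\mc T^n$ to $\mc Z^n$, and $\mc T$ and $\mc Z$ are finite.

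\begin{definition}
A protocol of block-length $n$ is given by a finite set $\mc K$ with $|\mc K|\ge3$ and deterministic maps $\Phi,\Lambda,\Psi$. Terminal $A$ outputs $K=\Phi(X^n)\in\mc K$ and transmits $T^n=\Lambda(X^n)$. Terminal $B$ receives $Z^n$, whose law given $(X^n,Y^n)$ is $W_n(\cdot|T^n)$, and outputs $L=\Psi(Y^n,Z^n)\in\mc K$.
\end{definition}

\subsection{Achievable Rate and Capacity}

\begin{definition}
Fix $0<\epsilon<1$. We call $h$ an achievable $\epsilon$-UCR rate if, for some $c\ge0$, all $\beta,\delta>0$ and all sufficiently large $n$, some protocol satisfies
\begin{align}
\PP[K\ne L]&\le\epsilon, \label{eq:err}\\
|\mc K|&\le 2^{cn}, \label{eq:card}\\
\log|\mc K|-H(K)&\le n\beta, \label{eq:unif}\\
H(K)&>n(h-\delta). \label{eq:rate}
\end{align}
The largest such $h$ is the $\epsilon$-UCR capacity $C_{\epsilon,UCR}(P_{XY},\mathbf W)$.
\end{definition}

Because $H(K)\le n\log|\mc X|$, condition \eqref{eq:unif} with $\beta\le1$ implies \eqref{eq:card} with $c=\log|\mc X|+1$. We may therefore ignore \eqref{eq:card}. The slack $\delta$ then shows that a limit of achievable rates is achievable.

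An input process $\bs T=\{T^n\}_{n\ge1}$ is any sequence of random variables with $T^n\in\mc T^n$. With $Z^n$ the output of $W_n$ on input $T^n$, put
\begin{gather*}
F_{\bs T}(R)=\limsup_{n\to\infty}\PP[i(T^n;Z^n)\le nR],\\
l(\epsilon)=\sup_{\bs T}\sup\{R:F_{\bs T}(R)<\epsilon\},\qquad
u(\epsilon)=\sup_{\bs T}\sup\{R:F_{\bs T}(R)\le\epsilon\}.
\end{gather*}
These are the bounds of \cite{VH} on the $\epsilon$-transmission capacity, but we use only their definitions. A constant input shows that $l(\epsilon)\ge0$. Moreover $u(\epsilon)\le\log|\mc T|$, since $i(T^n;Z^n)\le-\log P_{T^n}(T^n)$, and the latter exceeds $nR$ with probability at most $|\mc T|^n2^{-nR}$.

\subsection{Main Result}

For $r\ge0$ let
\[
g(r)=\max\{I(U;X):\ U-X-Y,\ \ I(U;X)-I(U;Y)\le r\}.
\]
Under the Markov condition, $I(U;X)-I(U;Y)=I(U;X|Y)$. The maximum exists by Lemma~\ref{lem:compact} in the appendix.

\begin{theorem}[Main theorem of \cite{EWDB}]
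\label{thm:main}
For every source and channel as above and every $0<\epsilon<1$,
\[
g(l(\epsilon))\le C_{\epsilon,UCR}(P_{XY},\mathbf W)\le g(u(\epsilon)).
\]
Both bounds are equalities whenever $l(\epsilon)=u(\epsilon)$, and this holds for all but countably many $\epsilon$.
\end{theorem}

The last assertion is immediate. For $\epsilon<\epsilon'$ the definitions give $l(\epsilon)\le u(\epsilon)\le l(\epsilon')$. The open intervals $(l(\epsilon),u(\epsilon))$ are thus pairwise disjoint, so at most countably many are nonempty.

\section{Proof of the Lower Bound in Theorem \ref{thm:main}}
\label{sec:lower}

We first construct $K$, together with a test $Y^n\in\mc B_k$ that Terminal $B$ can apply to each candidate value $k$.

\begin{lemma}
\label{lem:partition}
Let $U-X-Y$, $a=I(U;X)$, $b=I(U;Y)$ and $0<\gamma<1$. For each $n$ there are an integer $M\le2^{n(a+2\gamma)}$, a function $K=\Phi(X^n)\in\{0,\dots,M\}$ and sets $\mc B_1,\dots,\mc B_M\subseteq\mc Y^n$ such that:
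\begin{enumerate}
\item[(i)] $\PP[K=0]\to0$ as $n\to\infty$, and $\PP[K=k]\le2^{-n(a-\gamma)}$ for $k\ge1$;
\item[(ii)] $\PP[K\ne0,\,Y^n\notin\mc B_K]\le\gamma$, and $P_Y^n(\mc B_k)\le2^{-n(b-\gamma)}$ for $k\ge1$;
\item[(iii)] if $a=b$, then $K$ is almost surely a function of $Y^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(U^n,X^n,Y^n)$ be i.i.d.\ with law $P_{UXY}$. For each value $\bs u$ of $U^n$ put
\begin{align*}
\mc A(\bs u)&=\{\bs x:|i(\bs u;\bs x)-na|\le n\gamma\},\qquad
\mc B(\bs u)=\{\bs y:|i(\bs u;\bs y)-nb|\le n\gamma\},\\
\mc G(\bs u)&=\{\bs x\in\mc A(\bs u):\PP[Y^n\notin\mc B(\bs u)\,|\,X^n=\bs x]\le\gamma\}.
\end{align*}
By the chain $U^n-X^n-Y^n$, Markov's inequality and the law of large numbers,
\[
\PP[X^n\notin\mc G(U^n)]\le\PP[X^n\notin\mc A(U^n)]+\gamma^{-1}\PP[Y^n\notin\mc B(U^n)]\to0.
\]
Choose $\bs u_1,\bs u_2,\dots$ one at a time, so that each $\mc G(\bs u_k)$ adds $P_X^n$-probability at least $2^{-n(a+2\gamma)}$ to the union of the earlier sets. Stop when this is no longer possible, which happens after $M\le2^{n(a+2\gamma)}$ choices. Let $\Phi(\bs x)$ be the first $k$ with $\bs x\in\mc G(\bs u_k)$, or $0$ if there is none, and let $\mc B_k=\mc B(\bs u_k)$.

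The bounds on $\PP[K=k]$ and $P_Y^n(\mc B_k)$ follow from \eqref{eq:tail}, and the other bound in (ii) follows from the definition of $\mc G$. By the stopping rule, $\mc G(\bs u)\cap\Phi^{-1}(0)$ has $P_X^n$-probability less than $2^{-n(a+2\gamma)}$ for every $\bs u$. On this set $P^n_{X|U}(\cdot|\bs u)\le2^{n(a+\gamma)}P_X^n$. Hence
\[
\PP[K=0]\le\PP[X^n\notin\mc G(U^n)]+2^{-n\gamma}\to0.
\]

If $a=b$, then $I(U;X|Y)=I(U;Y|X)=0$, so $P_{U|X=x}=P_{U|Y=y}$ whenever $P_{XY}(x,y)>0$. Thus $\bs x\in\mc A(\bs u)$ is equivalent to $\bs y\in\mc B(\bs u)$ whenever $P^n_{XY}(\bs x,\bs y)>0$. It follows that $\mc G(\bs u)=\mc A(\bs u)$, and that $K$ is almost surely the first $k$ with $Y^n\in\mc B_k$, or $0$ if there is none.
\end{proof}

It suffices to show that $a=I(U;X)$ is achievable when $U-X-Y$ and either $a=b$ or $a-b<l(\epsilon)$. Indeed, if a maximizer for $g(l(\epsilon))$ has $0<a-b\le l(\epsilon)$, replace it by an erasure symbol with probability $\theta>0$, independently of everything else. This multiplies $a$ and $b$ by $1-\theta$, and we then let $\theta\to0$.

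Given $\beta,\delta>0$, apply Lemma~\ref{lem:partition} with $3\gamma<\min\{\beta,\delta,1\}$. Take $\mc K=\{0,\dots,\lceil2^{n(a+2\gamma)}\rceil\}$, which has at least three elements. Then $\frac1n\log|\mc K|\to a+2\gamma$, while (i) gives
\[
H(K)\ge\PP[K\ne0]\,n(a-\gamma)=n(a-\gamma)-o(n).
\]
So \eqref{eq:unif} and \eqref{eq:rate} hold with $h=a$ for large $n$, and only \eqref{eq:err} remains.

\subsubsection{If $a=b$}
By (iii), Terminal $B$ computes $K$ without using the channel.

\subsubsection{If $a-b<l(\epsilon)$}
Choose $\bs T$ and $R>a-b$ with $F_{\bs T}(R)<\epsilon$, and take $\gamma$ so small that also
\[
a-b+3\gamma<R,\qquad F_{\bs T}(R)+\gamma<\epsilon.
\]
Draw codewords $T^n(0),\dots,T^n(M)$ from $P_{T^n}$, independently of each other and of the source. Terminal $A$ sends $T^n(K)$. Terminal $B$ outputs the first $k\in\{1,\dots,M\}$ with
\[
Y^n\in\mc B_k\quad\text{and}\quad i(T^n(k);Z^n)>nR,
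\]
or $0$ if there is none. Here $i$ is the information density of the law $P_{T^n}W_n$.

Given the source sequences, $(T^n(K),Z^n)$ has this law, and $T^n(k)$ is independent of $Z^n$ for $k\ne K$. By \eqref{eq:tail}, a wrong index therefore passes the second test with conditional probability at most $2^{-nR}$. An error requires that $K=0$, that $K$ fails a test, or that a wrong index passes both tests. Averaged over the codewords,
\[
\PP[K\ne L]\le\PP[K=0]+\gamma+\PP[i(T^n;Z^n)\le nR]+M\,2^{-n(b-\gamma)}2^{-nR}.
\]
The last term is at most $2^{-n(R-a+b-3\gamma)}$, so the right-hand side has limit superior at most $\gamma+F_{\bs T}(R)<\epsilon$. For every large $n$, some fixed choice of codewords thus satisfies \eqref{eq:err}. This choice does not affect $K$, and the lower bound is proved.

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}
\label{sec:upper}

Let $h$ be achievable. Letting $\beta$ and $\delta$ tend to zero slowly with $n$, we obtain one sequence of protocols that satisfies \eqref{eq:err} for large $n$ and has
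\begin{equation}
\log|\mc K|-H(K)=o(n),\qquad H(K)\ge nh-o(n). \label{eq:seq}
\end{equation}
Its channel inputs $T^n=\Lambda(X^n)$ form an input process $\bs T$. Fix $\eta>0$ and put $R=u(\epsilon)+\eta/2$. Then $F_{\bs T}(R)>\epsilon$. Hence there is a constant $p>0$ such that the event
\[
E=\{K=L,\ i(T^n;Z^n)\le nR\}
\]
has probability at least $p$ for infinitely many $n$. From now on $n$ runs through these values. Put $d=\log(1/p)$, let $(\tilde X^n,\tilde Y^n,\tilde Z^n)$ have the law of $(X^n,Y^n,Z^n)$ given $E$, and let $\tilde K=\Phi(\tilde X^n)$.

\begin{lemma}
\label{lem:cond}
The conditioned variables satisfy
\[
D(P_{\tilde X^n\tilde Y^n}\|P_{XY}^n)\le d,\qquad
H(\tilde K|\tilde Y^n)\le nR+d,\qquad
H(\tilde K)\ge nh-o(n).
\]
\end{lemma}

\begin{proof}
Conditioning on $E$ multiplies probabilities by at most $2^d$, which gives the first bound. On $E$ we also have $W_n(Z^n|T^n)\le2^{nR}P_{Z^n}(Z^n)$, so
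\[
P_{\tilde X^n\tilde Y^n\tilde Z^n}\le2^{nR+d}\,P_{XY}^n\times P_{Z^n}
\]
pointwise. Therefore
\[
H(\tilde K|\tilde Y^n)\overset{(a)}{=}I(\tilde K;\tilde Z^n|\tilde Y^n)
\le I(\tilde X^n,\tilde Y^n;\tilde Z^n)
\overset{(b)}{\le}D(P_{\tilde X^n\tilde Y^n\tilde Z^n}\|P_{XY}^n\times P_{Z^n})\le nR+d.
\]
Step $(a)$ uses $\tilde K=\Psi(\tilde Y^n,\tilde Z^n)$, and step $(b)$ uses $I(A;B)\le D(P_{AB}\|Q_A\times Q_B)$, valid for all laws $Q_A,Q_B$. Finally, revealing whether $E$ occurs costs at most one bit, so
\[
H(K)\le1+\PP[E]\,H(\tilde K)+(1-\PP[E])\log|\mc K|.
\]
Rearranging gives $\log|\mc K|-H(\tilde K)\le(1+\log|\mc K|-H(K))/p$, and the third bound follows from \eqref{eq:seq}.
\end{proof}

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and define
\[
(X',Y')=(\tilde X_J,\tilde Y_J),\qquad
U=(\tilde K,\tilde X^{J-1},\tilde Y^{J-1},J),\qquad
\Delta=nH(X',Y')-H(\tilde X^n,\tilde Y^n).
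\]
Subadditivity and concavity of entropy give $\Delta\ge0$. Since $\log P_{XY}^n$ is a sum over the coordinates,
\begin{equation}
\Delta+nD(P_{X'Y'}\|P_{XY})=D(P_{\tilde X^n\tilde Y^n}\|P_{XY}^n)\le d. \label{eq:split}
\end{equation}
Both terms on the left are thus at most $d$. By the chain rule, $nH(X',Y'|U)=H(\tilde X^n,\tilde Y^n|\tilde K)$. As $\tilde K$ is a function of $\tilde X^n$, this yields
\begin{equation}
nI(U;X',Y')=H(\tilde K)+\Delta. \label{eq:joint}
\end{equation}
Next, $nH(X')\ge H(\tilde X^n)$ and
\[
nH(X'|U)\le\sum_{j=1}^nH(\tilde X_j|\tilde K,\tilde X^{j-1})=H(\tilde X^n|\tilde K).
\]
The same two inequalities hold for $Y'$ and $\tilde Y^n$. Hence
\begin{equation}
nI(U;X')\ge I(\tilde K;\tilde X^n)=H(\tilde K),\qquad nI(U;Y')\ge I(\tilde K;\tilde Y^n). \label{eq:marg}
\end{equation}
Subtracting each inequality in \eqref{eq:marg} from \eqref{eq:joint} gives
\begin{equation}
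nI(U;Y'|X')\le\Delta,\qquad nI(U;X'|Y')\le H(\tilde K|\tilde Y^n)+\Delta. \label{eq:cond}
\end{equation}
For large $n$, Lemma~\ref{lem:cond} and \eqref{eq:split}--\eqref{eq:cond} now show that
\[
D(P_{X'Y'}\|P_{XY})\le\eta,\quad I(U;Y'|X')\le\eta,\quad
I(U;X'|Y')\le u(\epsilon)+\eta,\quad I(U;X')\ge h-\eta.
\]
Since $\eta>0$ was arbitrary, Lemma~\ref{lem:compact} gives $h\le g(u(\epsilon))$. The proof of Theorem~\ref{thm:main} is complete.

\begin{remark}
\label{rem:claim}
Claim~1 in the May 2023 text of \cite{EWDB} bounds the unconditioned quantity $\frac1nH(K|Y^n)$ by $u(\epsilon)$ plus an arbitrarily small term. This can fail for fixed $\epsilon$. Let $X=(Y,S)$ with $Y,S$ independent fair bits, and let the channel output be constant, so that $u(\epsilon)=0$. Put $L=Y^n$, and let $K=Y^n$ if $Y_1=0$ and $K=S^n$ otherwise. Then $\PP[K\ne L]\le\frac12$, $\log|\mc K|=n$ and $H(K)\ge H(K|Y_1)=n-\frac12$, but $H(K|Y^n)=n/2$. The proof above needs such a bound only for $H(\tilde K|\tilde Y^n)$, so the theorem is unaffected.
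\end{remark}

\section{Conclusion}
\label{sec:concl}

We have reproved the bounds of \cite{EWDB} on the $\epsilon$-UCR capacity of a finite memoryless source with an arbitrary finite-alphabet channel. In each direction the channel enters through one threshold on its information density, and the rest of the argument concerns only the source. Like \cite{EWDB}, we leave the capacity undetermined at the at most countably many $\epsilon$ where the two bounds differ.

\appendix[An Auxiliary Lemma]

The following is the usual cardinality and compactness argument \cite{CK}.

\begin{lemma}
\label{lem:compact}
Let $r\ge0$ and $h\in\mathbb R$. Suppose that for every $\eta>0$ there is a triple $(U,X',Y')$, with $(X',Y')\in\mc X\times\mc Y$, such that
\[
D(P_{X'Y'}\|P_{XY})\le\eta,\quad I(U;Y'|X')\le\eta,\quad
I(U;X'|Y')\le r+\eta,\quad I(U;X')\ge h-\eta.
\]
Then some $U$ satisfies $U-X-Y$, $I(U;X|Y)\le r$ and $I(U;X)\ge h$. In particular, the maximum defining $g(r)$ is attained.
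\end{lemma}

\begin{proof}
The four quantities depend only on the vector
\[
\big(P_{X'Y'},\,H(X'|U),\,H(Y'|U),\,H(X',Y'|U)\big).
\]
This vector is a convex combination of the corresponding vectors for the individual values of $U$, and these lie in an affine space of dimension $|\mc X||\mc Y|+2$. By Carath\'eodory's theorem, $|\mc X||\mc Y|+3$ values suffice, so we may take every $U$ on one fixed alphabet. Along some sequence $\eta\to0$, the laws $P_{UX'Y'}$ then converge. The limit has marginal $P_{XY}$ by Pinsker's inequality. By continuity of entropy, it satisfies $I(U;Y|X)=0$, $I(U;X|Y)\le r$ and $I(U;X)\ge h$. For the last assertion, take $h$ to be the supremum in question and $(X',Y')=(X,Y)$.
\end{proof}

\end{document}
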